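# Single-Path Models and Approximation Schemes for Developing Countermeasures Against a Fixed Number of Weapons

Claude

*Autonomous unpublished manuscript*

A defender with limited funds must decide which countermeasures to develop, how fast, and when. Golany, Kress, Penn, and Rothblum (2012) reduced this problem to a constrained shortest path when all weapons rank the countermeasures alike, and to an integer program when the rankings differ but damages add up. We give a single constrained shortest-path model for arbitrary rankings and every monotone damage function. Its size is polynomial when a parameter $r$, which is at most the number of weapons, is fixed. For fixed $r$ and one global budget, we obtain a fully polynomial approximation scheme and an exact pseudo-polynomial algorithm whose exponent is optimal for black-box damage functions. For fixed $r$ and weapons present from the outset, we also give a polynomial-time approximation scheme that meets exactly any number of cumulative budgets and nondecreasing per-period caps. It assumes equal periods, with projects allowed to start at the beginning of any period. Under standard complexity hypotheses, none of the restrictions on $r$, on the arrival of weapons, or on the caps can simply be dropped.

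*Subject classifications:* arms race; constrained shortest path; approximation schemes; computational complexity.

## 1. Introduction

In an operational arms race, an attacker, Red ($R$), fields weapons, and a defender, Blue ($B$), responds with countermeasures (CMs). Damage accumulates while $B$ waits, and faster development costs more. A CM that works well against one weapon may do little against another. For example, a jammer defeats a radio-triggered charge but not a pressure plate.

Golany et al. (2012) model $B$'s problem deterministically. They call the CMs *consistent* if every weapon ranks them in the same order, and their Propositions 1–3 reduce that case to a constrained shortest path. Their most general result, Proposition 4, admits inconsistent CMs when total damage is the sum over the weapons. It gives an integer program that couples one path per weapon. They prove NP-hardness and solve instances with a general-purpose solver. We know of no later running-time or approximation guarantee for minimizing damage in the inconsistent model.

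We strengthen Proposition 4 in three ways. Suppose that there are $W$ weapons, $M$ CMs, and $N$ development plans. The *breadth* $r\le W$, defined in §2, equals 1 for consistent CMs.

(a) For every monotone damage function, one path in a graph with at most $NM^{r-1}+2$ vertices suffices. For fixed $r$ and a single budget $C$, there is a fully polynomial approximation scheme (FPTAS). With integer costs, the optimum is found in $O(W^2NM^{r-1}C\log N)$ operations (Theorems 1 and 2).

(b) For fixed $r$ and weapons present at time 0, there is a polynomial-time approximation scheme (PTAS) under arbitrarily many cumulative budgets and nondecreasing per-period caps. Periods must be equal, and projects may start at the beginning of any of them. No budget is exceeded, and the number of budgets does not enter the exponent. Later weapons are handled at an explicit cost in the exponent (Theorem 3).

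(c) The exponent in (a) is optimal for black-box damage functions. For additive damage and $W\ge3$, it cannot fall below $W-1$ under the strong exponential time hypothesis. Further hardness results account for the restrictions in (b) on weapons and caps (Theorems 4 and 5).

Several lines of work are close to ours. With one weapon and equal costs, the problem is planar hypervolume subset selection (Bringmann et al. 2014, Kuhn et al. 2016). We borrow the lower-envelope acceleration from the first of these papers. With additive damage and one budget, the damage *averted* is submodular and can be approximated within $1-1/e$ (Sviridenko 2004), but this gives no ratio for the damage *suffered*. Approximation schemes under many cumulative budgets are known for additive objectives with lump-sum consumption (Bérczi et al. 2019, Aouad and Segev 2020). For tasks that consume a resource throughout their duration, profit maximization under arbitrary caps is APX-hard even with free starting times. That case has a quasi-polynomial scheme if the caps may be slightly exceeded (Armbruster et al. 2025).

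We also use the scaling method of Hassin (1992), the geometric rounding and time stretching of Afrati et al. (1999), and the splitting of variables into blocks as in Pătraşcu and Williams (2010).

Section 2 states the problem, §3 develops the single-path model, and §4 treats temporal budgets. Section 5 gives the lower bounds, and §6 lists open questions.

## 2. Problem Formulation

The horizon is $[0,T]$. Weapon $w\in\{1,\dots,W\}$ becomes operational at time $s_w\in[0,T)$. Its damage rate is $d_0^w$ without protection and $d_m^w\in[0,d_0^w]$ in the presence of CM $m$. Ties in the data are allowed. A set $S$ of CMs yields the vector $d_S$ given by
$$d_S^w=\min\big(\{d_0^w\}\cup\{d_m^w:m\in S\}\big).$$

The rates are combined by a nondecreasing function $D:\mathbb R_+^W\to\mathbb R_+$. Let $I(t)$ be the indicator vector of $\{w:s_w\le t\}$, and let $\circ$ be the coordinatewise product. Put
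$$f_S(t)=D(I(t)\circ d_S),\qquad F_S(t)=\int_0^t f_S(y)\,dy.$$

A *plan* specifies a CM, a development intensity, and a starting time. Plan $j$ develops CM $m_j$ from time $\tau_j\ge0$ to time $t_j\in(\tau_j,T)$. Its cost $c_j\ge0$ is spent uniformly over that interval. We index the plans so that $t_1\le\dots\le t_N$, and we assume that $N\ge\max\{M,2\}$.

A *policy* $\pi$ is a set of plans. With $S_\pi(t)=\{m_j:j\in\pi,\ t_j\le t\}$, its damage is
$$d(\pi)=\int_0^T f_{S_\pi(t)}(t)\,dt.$$
A *budget* bounds the expenditure in a given time interval, and the *global* budget $C$ applies to $[0,T]$. Blue seeks the least damage, OPT, among the policies that meet all budgets.

Subsets of feasible policies are feasible. If a policy has several plans for one CM, all but the first to finish can be discarded without changing the damage. We therefore need not impose the rule of one plan per CM. The data are rational, $L$ is the input length, $D$ can be evaluated in polynomial time, and $0<\varepsilon\le1$.

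Call $S$ *irredundant* if each $m\in S$ has a weapon $w$ with $d_m^w<d_{S\setminus\{m\}}^w$. For any $S$, a minimal subset with the same vector $d_S$ is irredundant, and we call it a *basis* of $S$. The *breadth* $r$ is the largest size of an irredundant set, taken to be at least 1.

Distinct members of an irredundant set need distinct weapons, so $r\le W$. Moreover, $r\le k$ if the weapons induce only $k$ different rankings, or if the CMs split into $k$ consistent families. Any known upper bound can replace $r$ in our algorithms.

## 3. Inconsistent CMs

### 3.1. A Single-Path Model

We let a vertex record the latest completed plan together with the CMs kept in service. The graph $G$ has an origin $O=(0,\emptyset)$, with $t_0=0$, a destination $O'$, and the vertices
$$(j,S),\qquad 1\le j\le N,\quad m_j\in S,\quad |S|\le r.$$
There are at most $M^{r-1}$ sets $S$ for each $j$.

An edge leads from $(i,S)$ to $(j,S')$ whenever $i<j$ and $S'\setminus\{m_j\}\subseteq S$. It has length $F_S(t_j)-F_S(t_i)$ and carries the expenditures of plan $j$. Each $(i,S)$ also has a cost-free edge to $O'$ of length $F_S(T)-F_S(t_i)$.

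The plans on an $(O-O')$-path form a policy with the same expenditures as the path. At each vertex $(i,S)$ of the path, all CMs in $S$ have been completed. Because $D$ is monotone, the damage of the policy is at most the length of the path.

Conversely, scan the plans of a policy $\pi$ in order, starting from $O$. Maintain a vertex $(i,S)$ such that $d_S$ is the vector of all CMs scanned so far. If the next plan $j$ leaves this vector unchanged, skip it. Otherwise, take a basis $S'$ of $S\cup\{m_j\}$. It contains $m_j$ and has at most $r$ members, so we can move to $(j,S')$. At the end, move to $O'$. This path uses a subset of $\pi$ and has length exactly $d(\pi)$. We have proved the following.

**THEOREM 1.** *For arbitrary CMs, monotone $D$, times $s_w$, and budgets, a shortest $(O-O')$-path among those in $G$ that meet the budgets has length OPT. Its plans form an optimal policy. The graph is acyclic and has at most $NM^{r-1}+2$ vertices.*

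For $r=1$ there is one vertex per plan, as in the consistent models of Golany et al. (2012).

### 3.2. A Global Budget

We need a variant of the scheme of Hassin (1992) with cost bounds at intermediate vertices.

**LEMMA 1.** *Consider an acyclic graph with nonnegative edge lengths and costs, and a bound $b_v\le\infty$ at each vertex. Call a path from $O$ admissible if it reaches each of its vertices $v$ at cost at most $b_v$. A $(1+\varepsilon)$-approximate shortest admissible $(O-O')$-path can be found in time polynomial in the size of the data and $1/\varepsilon$.*

PROOF. Let $n$ be the number of vertices. Try every value $\gamma$ for the largest edge length on an optimal path, and delete the longer edges. If $\gamma>0$, replace each length $d_e$ by $\lceil nd_e/(\varepsilon\gamma)\rceil$. Path lengths are now integers no larger than $n\lceil n/\varepsilon\rceil$.

In topological order, compute for each vertex and each integer length the least cost of an admissible path. This recursion is valid because substituting a cheaper admissible prefix preserves admissibility. For the correct $\gamma$, rounding causes an error of at most $\varepsilon\gamma$, and $\gamma$ is at most the optimal length. □

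For exact optimization with integer costs, let $V(j,S,b)$ be the least length of a path from $O$ to $(j,S)$ of cost at most $b$. Thus $V(0,\emptyset,b)=0$ for $b\ge0$, and $V=\infty$ for $b<0$. With $P=S'\setminus\{m_j\}$,
$$V(j,S',b)=\min_{(i,S):\ i<j,\ S\supseteq P}\big\{V(i,S,b-c_j)-F_S(t_i)+F_S(t_j)\big\}.\tag{1}$$

We can evaluate (1) without listing the edges. The times $s_w$ divide the horizon into at most $W+1$ intervals, and every $F_S$ is affine on each of them. Tabulating these functions takes $O(W^2M^r)$ operations, where an evaluation of $D$ counts as one operation.

For each $P$, each $b\le C$, and each interval, maintain the lower envelope of the lines
$$t\mapsto V(i,S,b)-F_S(t_i)+F_S(t)$$
over the processed vertices $(i,S)$ with $S\supseteq P$. Insertions and queries take logarithmic time, by duality with on-line planar convex hulls (Preparata 1979). For each $j$ in turn, we compute all values (1) and then insert the finite ones. Each value needs one query and at most $2^r(W+1)$ insertions. A last scan of the edges into $O'$ gives OPT. Together with Lemma 1, applied with $b_v=C$, this yields the next result.

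**THEOREM 2.** *Fix $r$, and suppose that the only budget is global. For every monotone $D$, the problem has an FPTAS. If the costs and $C\ge1$ are integers, an optimal policy can be found in $O(W^2NM^{r-1}C\log N)$ operations.*

## 4. Temporal Budget Constraints

Treating each budget as a separate resource in $G$ leads to a running time exponential in the number of budgets. We avoid this in the following *periodic model*.

- The periods are $[h-1,h]$ for $h=1,\dots,H=\lceil T\rceil$.
- Each project, that is, a CM with an intensity, has a fixed cost and an arbitrary positive duration. It may start at any integer time $\tau\ge0$ that lets it finish before $T$.
- Spending in period $h$ is at most a *cap* $C_h$, where $C_1\le\dots\le C_H\le\infty$.
- Spending in $[0,h]$ is at most an arbitrary *cumulative budget* $\hat C_h\le\infty$.

All plans and budgets are listed in the input. Caps and cumulative budgets correspond to the strict and relaxed cash-flow rules of Golany et al. (2012), and $\hat C_H$ is the global budget.

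Let $\sigma_1<\dots<\sigma_\nu$ be the distinct positive values of $s_w$. Put $\sigma_0=0$, $\sigma_{\nu+1}=\infty$, and $a=\lceil\sigma_\nu\rceil$. Let $\eta$ be the minimum of 1 and all positive differences $t_j-\sigma_p$ with $1\le p\le\nu$. Define
$$\lambda=\nu\log_2(2a/\eta)\ \text{ if }\nu\ge1,\qquad \lambda=0\ \text{ if }\nu=0.$$
Throughout this section, $g=\lceil7/\varepsilon\rceil$ and $\theta=1+1/g$, so that $\theta^3\le1+\varepsilon$.

### 4.1. Delaying and Thinning a Policy

The difficulty is that projects of very different durations compete for the early budgets. We first move the late-finishing projects away from the origin. Define
$$\delta(h)=\big\lfloor (h-a-1)_+/g\big\rfloor,\qquad \ell_j=\lceil t_j\rceil.$$

**LEMMA 2.** *In a feasible policy, delay every plan $j$ by $\delta(\ell_j)$, and discard the plans that no longer finish before $T$. The resulting policy is feasible, and its damage is at most $\theta$ times the original damage.*

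PROOF. Delays cannot increase cumulative spending. To check the caps, let $\phi(h)=h+\delta(h)$. This function is strictly increasing, and $\phi(1)=1$. Given a period $h'$, let $h\le h'$ be the largest integer with $\phi(h)\le h'$. If plan $j$ is active in period $h'$ after the delay, then
$$\phi(\tau_j+1)\le\tau_j+1+\delta(\ell_j)\le h'\le\phi(\ell_j).$$
Hence $\tau_j+1\le h\le\ell_j$.

If $h<\ell_j$, the original plan was active throughout period $h$, so it spent at least as much there as it now spends in $h'$. If $h=\ell_j$, then $h'=\phi(\ell_j)$ is its new last period, and the two amounts are equal. Total new spending in $h'$ is therefore at most the original spending in $h$, which is at most $C_h\le C_{h'}$.

The delay of plan $j$ is at most $(t_j-a)_+/g$. Thus the damage up to time $a$ is unchanged. For $a<t<T$, every plan originally completed by $a+(t-a)/\theta$ is now completed by $t$. All weapons are operational at both times, so the new damage rate at $t$ is at most the original rate at $a+(t-a)/\theta$. Integration gives the factor $\theta$. □

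Next we limit how often plans finish. Call $(\sigma_p,\sigma_{p+1}]$ a *phase*, and partition it into the nonempty *cells*
$$(\sigma_p+\theta^i,\ \sigma_p+\theta^{i+1}]\cap(\sigma_p,\sigma_{p+1}],\qquad i\in\mathbb Z.$$

**LEMMA 3.** *Every policy $\pi$ has a subset with damage at most $\theta\,d(\pi)$ in which at most $r$ plans finish in each cell.*

PROOF. For each cell, take a basis of the CMs completed in that cell, and keep one of the cell's plans for each member of the basis. The vector $d_{S_\pi(y)}$ is then preserved at every cell endpoint $y$.

Let $t$ lie in the interior of phase $p$, in a cell with left endpoint $y$. Then $\sigma_p+(t-\sigma_p)/\theta\le y<t$, and the same weapons are operational at these three times. Hence the new rate at $t$ is at most the original rate at $\sigma_p+(t-\sigma_p)/\theta$. Integrate over the part of each phase that lies in $[0,T]$. □

Put $u_j=\max\{\tau_j,1\}$. A policy is *$q$-local* if, for each of its plans $j$, at most $q$ of its plans finish in $(u_j,t_j]$.

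**LEMMA 4.** *There is a feasible $q$-local policy with damage at most $\theta^2\,\mathrm{OPT}$, where $q=O\big(rg(\lambda+\log2g)\big)$.*

PROOF. Apply Lemma 2 and then Lemma 3 to an optimal policy. Consider a surviving plan with original last period $\ell$ and delay $\delta=\delta(\ell)$. Let $u$ be the maximum of 1 and its new starting time. We have $\delta\le u$ and $\ell\le a+g(\delta+1)$. Its new completion time is therefore at most
$$\ell+\delta\le a+3gu.$$
It suffices to count the cells that contain a completion time in $(u,a+3gu]$.

If $u\ge2a$, all these times lie in the last phase, at distances from $\sigma_\nu$ between $u/2$ and $4gu$. They occupy at most $2+\log_\theta(8g)$ cells.

Otherwise $\nu\ge1$, and the times lie in $(1,7ga]$. Each is at distance at least $\eta$ from the start of its phase. The distance is at most $7ga$ in the last phase and at most $a$ in the others. The number of cells is at most
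$$(\nu+1)\big(2+\log_\theta(a/\eta)\big)+\log_\theta(7g).$$
Since $\ln\theta\ge1/(2g)$ and each cell holds at most $r$ completions, the bound follows. □

### 4.2. A Network for Local Policies

For local policies, a single running total of cost suffices to enforce every budget. First replace $\hat C_1$ by $\min\{\hat C_1,C_1\}$, so that the first cap needs no separate test.

Extend each vertex of $G$ to $(j,S,Q)$, where $Q$ lists the last $q$ plans on the path, or all of them if there are fewer. The list is empty at $O$, and $O'$ remains a single vertex. An edge that adopts plan $j$ appends $j$ to the list. If the list then has $q+1$ entries, its first entry $l$ is removed, and the edge is allowed only if $t_l\le u_j$. Lengths and costs are inherited from $G$.

Suppose that a path reaches $v=(j,S,Q)$. Its plans are in order of completion, so all those outside $Q$ finish by $u_j$. Consequently, its spending in each period $h>u_j$ is determined by $Q$. We delete $v$ if this spending violates a cap. For $h\ge u_j$, its spending in $[0,h]$ equals its total cost less the amount $A_Q(h)$ that the plans in $Q$ spend after time $h$. We therefore set
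$$b_v=\min_{u_j\le h\le H}\{\hat C_h+A_Q(h)\},$$
and we put $b_O=b_{O'}=\infty$.

The constraints not tested at $v$ are the caps with $2\le h\le u_j$ and the cumulative budgets with $h<u_j$. Plan $j$ contributes nothing to them. By induction along the path, a path passes all the tests exactly when its plans form a feasible policy. As in §3.1, the damage of that policy is at most the length of the path.

Now apply the scan of §3.1 to the policy of Lemma 4. It gives a path in $G$ of length at most $\theta^2\mathrm{OPT}$, whose plans form a feasible $q$-local policy. This path lifts to the extended graph. Indeed, if a removed entry $l$ had $t_l>u_j$, then $q+1$ plans would finish in $(u_j,t_j]$.

The extended graph has at most $M^{r-1}(N+1)^q+2$ vertices. Lemma 1, with accuracy $1/g$, finds an admissible path of length at most $\theta^3\mathrm{OPT}$. This proves our main approximation result.

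**THEOREM 3.** *In the periodic model, for arbitrary CMs and monotone $D$, a policy that meets every budget and has damage at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time*
$$L^{O\left(r\varepsilon^{-1}(\lambda+\log(2/\varepsilon))\right)}.$$
*This is a PTAS when $r$ and $\lambda$ are bounded, and in particular when $r$ is fixed and all weapons are operational at time 0.*

The parameter $\lambda$ is also bounded if, for example, periods are years, times are whole months, and all weapons appear within a fixed number of years. The horizon may be arbitrarily long.

## 5. Lower Bounds

Some restriction on the breadth is needed. Given a set-cover instance, create a weapon of rate 1, operational at time 0, for each element. For each set, create a unit-cost CM that finishes at time 1 and neutralizes the elements of that set. With additive damage, $\mathrm{OPT}\le W$ if there is a cover of size at most $C$, and $\mathrm{OPT}\ge T$ otherwise. Since $T$ is arbitrary, no constant ratio is achievable in polynomial time unless P = NP. By Lemma 1, a single-path model for unrestricted $r$ cannot be built in polynomial time either, unless P = NP.

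For finer bounds we use the exponential time hypothesis (ETH) and its strong form (SETH) of Impagliazzo and Paturi (2001). ETH excludes time $2^{o(n)}$ for 3-SAT with $n$ variables. SETH excludes, for every $\alpha>0$, time $2^{(1-\alpha)n}(n\mu)^{O(1)}$ for satisfiability with $n$ variables and $\mu$ clauses.

**THEOREM 4.** *Consider instances with one plan per CM, unit costs, a global budget, and all $s_w=0$.*

*(i) If $D$ is accessible only through evaluations, every deterministic exact algorithm needs $\Omega(M^r)$ evaluations for each fixed $r=W=C\ge2$.*

*(ii) Let $D$ be the sum, and fix $W\ge3$ and $\alpha>0$. Under SETH, no exact algorithm runs in time $M^{W-1-\alpha}(C+\beta)^{O(1)}$, where $\beta$ is the largest bit length of an input number.*

On the instances in (i), Theorem 2 takes $O(M^r\log M)$ operations, so it is optimal up to the logarithm. The next theorem concerns the scope of Theorem 3.

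**THEOREM 5.** *Consider one weapon, with periods and starting times as in §4.*

*(i) With $s_1=0$, $H=2$, and only two cumulative budgets, there is no FPTAS unless P = NP.*

*(ii) With $s_1=2$, $H=3$, and only two cumulative budgets, but with $\lambda$ unrestricted, no constant ratio is achievable in polynomial time unless P = NP.*

*(iii) With $s_1=0$, a global budget, and nonincreasing caps, no constant ratio is achievable in time $L^{o(\log L/\log\log L)}$ under ETH.*

Both theorems are proved in the appendix.

## 6. Concluding Remarks and Extensions

Neither consistency nor additivity is needed for a shortest-path description of $B$'s problem. The number of CMs that can be useful at the same time controls the size of that description. In the periodic model, a small delay and a small amount of thinning let one cost label enforce all the temporal budgets.

Two gaps remain. For additive damage, the exponent of exact pseudo-polynomial optimization lies between $W-1$ (under SETH) and $W$. We also do not know the best dependence on $\varepsilon$ in Theorem 3. The exponent in that theorem is large, and we have not tested the algorithms numerically.

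## Appendix

### Proof of Theorem 4

(i) Take $r$ weapons with $d_0^w=2$, and let $T=n+1$ and $C=r$. For $x=1,\dots,n$, CM $(w,x)$ finishes at $T-x$, lowers the rate of weapon $w$ to $2-1/x$, and affects no other weapon. Thus $M=rn$.

Under the sum, each CM alone averts exactly one unit of damage, and the savings of CMs for the same weapon overlap. The optimal policies are therefore the $n^r$ policies with one CM per weapon. Each ends with its own rate vector $y$, which no other feasible policy attains. For each such $y$, define
$$D_y(z)=\sum_w z_w-\frac12\Big(\frac1{2n^2}-\|z-y\|_1\Big)_+.$$
This function is increasing and nonnegative. It differs from the sum only in a ball around $y$ that contains no other attainable vector, and these balls are disjoint. Under $D_y$, the policy ending with $y$ is the unique optimum.

An algorithm that makes fewer than $n^r-1$ evaluations on the sum misses two of the balls. It returns the same policy for both corresponding functions, so it errs on one of them.

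(ii) Put $k=W-1$. Take a formula with $\mu\ge2$ clauses and $n$ variables, where $k$ divides $n$. Split the variables into $k$ equal blocks, and number the assignments of each block by $x=0,\dots,U-1$, where $U=2^{n/k}$. Set
$$\Delta=12k\mu^2U^3,\qquad T=(\mu+1)\Delta,\qquad C=k\mu.$$
The unprotected rate is $2T$ for weapons $1,\dots,k$ and $\mu/\Delta$ for weapon $W$.

For each block $i$, clause $c\in\{1,\dots,\mu\}$, and assignment $x$, create a CM $(i,c,x)$ that finishes at $t=c\Delta+x$. It affects only two weapons:

- Against weapon $i$, its rate is $2(T-t)-x^2/\Delta$ if $c\in\{1,\mu\}$, and $2(T-t)$ otherwise.
- Against weapon $W$, its rate is $(\mu-c)/\Delta$ if $x$ satisfies clause $c$, and $(\mu-c+1)/\Delta$ otherwise.

Within block $i$, later CMs are better against weapon $i$. The completion times that a policy selects in this block cut $[0,T]$ into gaps. For a gap of length $z$ starting at $t$,
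$$2(T-t)z=\int_t^{t+z}2(T-y)\,dy+z^2.$$
Weapon $i$ therefore causes damage
$$T^2+\sum z^2-E_i,\tag{2}$$
where $E_i\in[0,(\mu+1)U^2]$ accounts for the terms $x^2/\Delta$. Define
$$Z=k\big(T^2+(\mu+1)\Delta^2\big)+\mu(\mu+1)/2.$$

Each gap is within $U$ of $\kappa\Delta$ for an integer $\kappa\ge0$, so $z^2\ge\kappa^2\Delta^2-2\kappa\Delta U$. In each block, these integers sum to $\mu+1$. Hence $\sum\kappa^2\ge\mu+1$, and $\sum\kappa^2\ge\mu+3$ if the block has no selected CM for some clause. A policy that misses a pair $(i,c)$ thus has damage at least
$$Z+2\Delta^2-2k(\mu+1)U\Delta-k(\mu+1)U^2-\mu(\mu+1)/2>Z+1.$$

Every other feasible policy selects exactly one $x_{ic}$ for each pair. In that case,
$$\sum z^2=(\mu+1)\Delta^2+x_{i1}^2+x_{i\mu}^2+\sum_{c<\mu}(x_{i,c+1}-x_{ic})^2,$$
and $E_i$ is within $2U^3/\Delta$ of $x_{i1}^2+x_{i\mu}^2$.

Let $v_c=0$ if some $x_{ic}$ satisfies clause $c$, and let $v_c=1$ otherwise. Weapon $W$ has rate $\mu/\Delta$ on $[0,\Delta)$ and rate $(\mu-c+v_c)/\Delta$ on $[c\Delta+U,(c+1)\Delta)$. Its damage is thus within $\mu^2U/\Delta$ of $\mu(\mu+1)/2+\sum_cv_c$. Combining this with (2) gives
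$$\Big|d(\pi)-Z-\sum_i\sum_{c<\mu}(x_{i,c+1}-x_{ic})^2-\sum_cv_c\Big|\le\frac{2kU^3+\mu^2U}{\Delta}\le\frac14.$$

The two sums are nonnegative integers. Both vanish exactly when each block uses one assignment throughout and every clause is satisfied. Hence the formula is satisfiable if and only if $\mathrm{OPT}\le Z+1/4$.

Here $M=k\mu2^{n/k}$ and $\beta=O(n+\log\mu)$. We may assume $\alpha<1$. The construction and the supposed algorithm would then decide satisfiability in time $2^{(1-\alpha/k)n}(n\mu)^{O(1)}$, contrary to SETH. □

### Proof of Theorem 5

Take a subset-sum instance with $n$ positive integers of total $A$ and a target $b\le A$. Split the integers into $k$ groups of nearly equal size, and let $X_i$ be the set of subset sums of group $i$. The question is whether $\sum_ix_i=b$ for some $x_i\in X_i$.

Each part of the proof specifies times $1<p_1<\dots<p_{k+1}=T$, with $p_0=s_1<p_1$, and rates $d_0>\dots>d_k\ge0$. It also specifies $\zeta\in(0,1)$ smaller than every $p_{i+1}-p_i$ with $i\ge1$. Put $K=\lceil2A(1+T)/\zeta\rceil$, so that $K\ge2A$.

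For each $x\in X_i$, create a CM of *class* $i$ with damage rate $d_i$, cost $Kp_i+x$, and duration
$$\frac{Kp_i+x}{K-x}\in[p_i,p_i+\zeta].$$
It spends $K-x$ per unit of time. The first-period budget is $kK-b$, and the global budget is $K\sum_{i=1}^kp_i+b$. Define
$$Z=\sum_{i=0}^kd_i(p_{i+1}-p_i),\qquad Y=\min_{1\le i\le k}(d_{i-1}-d_i)(p_{i+1}-p_i).$$

A subset-sum solution gives $k$ plans, all started at 0, that meet both budgets and have damage at most $Z+\zeta d_0$.

Conversely, suppose that a feasible policy contains every class. The global budget forces exactly one plan per class, with $\sum x_i\le b$. We check in each part that these plans must start at 0. The first-period budget then gives $\sum x_i\ge b$, so the subset-sum instance has a solution.

If it has no solution, every feasible policy therefore omits some class $i$. No class $l$ can finish before $p_l$, so the damage rate is at least $d_l$ on each $[p_l,p_{l+1})$, and at least $d_{i-1}$ on $[p_i,p_{i+1})$. Thus
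$$\mathrm{OPT}\le Z+\zeta d_0\ \text{ if a solution exists},\qquad \mathrm{OPT}\ge Z+Y\ \text{ otherwise}.\tag{3}$$

(i) Let $k=n$, $T=2$, $p_i=1+i/(k+1)$, $d_i=k-i$, and $\zeta=1/(2k(k+1))$. Only plans that start at 0 finish before $T$. We have $Z\le2k$ and $Y=1/(k+1)=2\zeta d_0$. The ratio between the two bounds in (3) is $1+\Omega(k^{-2})$, so an FPTAS would decide subset sum in polynomial time.

For the other two parts, fix an integer ratio $\rho\ge1$ and put $\Gamma=\rho(k+2)+3$.

(ii) Let $k=n$, $T=3$, $p_i=2+\Gamma^{i-k-1}$, $d_i=\Gamma^{k-i}$, and $\zeta=\Gamma^{-k}$. Again every plan starts at 0. All numbers have polynomial bit length, and
$$Z+\zeta d_0\le k+2,\qquad Y=(\Gamma-1)^2/\Gamma>\rho(k+2).\tag{4}$$
A $\rho$-approximation therefore decides subset sum.

(iii) Let $T=H=\Gamma^{k+1}$, $p_i=\Gamma^i$ for $i\ge1$, $d_i=\Gamma^{-i-1}$, and $\zeta=1/(2H)$. Then (4) holds again. With $n_h=|\{1\le i\le k:p_i\ge h\}|$, impose the caps
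$$C_h=kK-b\quad(h\le\Gamma),\qquad C_h=K(n_h+\zeta)\quad(h>\Gamma).$$
They are nonincreasing because $b\le K/2$. The policy given by a subset-sum solution spends exactly $kK-b$ in each period $h\le\Gamma$. In a later period, $n_h$ of its plans spend at most $K$ each, and at most one other plan is active, spending at most $K\zeta$. It therefore meets the caps.

A feasible policy that contains every class spends at least $K\sum_{i=1}^kp_i=K\sum_hn_h$ in total. Since $C_h\le K(n_h+\zeta)$ for every $h$, it spends at least $K(k-1/2)$ in the first period. Each of its $k$ plans spends at most $K$ per period, so all of them start at 0. This establishes (3).

Under ETH, subset sum with $n$ integers of $O(n)$ bits has no $2^{o(n)}$ algorithm. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction from 3-SAT. Choose $k=\lceil\sqrt{n/\log n}\,\rceil$. Then $H$, each $|X_i|$, the input length $L$, and the construction time are all $2^{O(\sqrt{n\log n})}$. A $\rho$-approximation in time $L^{o(\log L/\log\log L)}$ would decide subset sum in time $2^{o(n)}$. □
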